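# Zero residuals and uniqueness of the Laplacian quasi-maximum likelihood estimator of affine causal processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are fitted exactly by the Laplacian quasi-maximum likelihood estimator (QMLE) of an affine causal process. In least absolute deviations regression this number is the number of coefficients. Here it converges in law to a sum of independent Bernoulli variables, and for ARMA–GARCH processes the limit is not degenerate. We also prove that, with probability tending to one, the quasi-likelihood has a single critical point near the true parameter, and we compute the limiting probability that the likelihood equations have a root there. Only second moments are required.

## 1. Introduction

The aim of this paper is to count the zero residuals of the Laplacian QMLE. The sample $(X_1,\dots,X_n)$ comes from a stationary solution of

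$$X_t=M_{\theta_0}(\mathbf X_t)\,\zeta_t+f_{\theta_0}(\mathbf X_t),\qquad \mathbf X_t=(X_{t-1},X_{t-2},\dots),\tag{1.1}$$

where

- $\theta_0\in\Theta\subset\mathbb R^d$ is unknown;
- the $\zeta_t$ are i.i.d., with density $g$, median zero and $E|\zeta_0|=1$;
- the location $f_\theta$ and the scale $M_\theta>0$ are known up to $\theta$.

Bardet and Wintenberger (2009) treated the Gaussian QMLE in this class. Bardet, Boularouk and Djaballah (2017), hereafter BBD, studied the consistency and asymptotic normality of the Laplacian QMLE.

Two extreme cases of our question are classical. A least absolute deviations (LAD) regression with $d$ coefficients generically passes through exactly $d$ data points; see Koenker (2005). In a pure volatility model the contrast is smooth and no residual vanishes. But (1.1) also lets one parameter act on both location and scale, as the ARMA coefficients of an ARMA$(p,q)$–GARCH process do. Does the fitted process then pass through $p+q$ observations?

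It does so only with a limiting probability strictly between 0 and 1. The asymptotic covariance in BBD involves a matrix $\Gamma_M+2g(0)\Gamma_F$, the sum of a scale term and a location term. We show that the number $K_n$ of zero residuals separates these two terms:

$$E\big[s^{K_n}\big]\longrightarrow\frac{\det\big(\Gamma_M+2s\,g(0)\Gamma_F\big)}{\det\big(\Gamma_M+2g(0)\Gamma_F\big)},\qquad 0\le s\le 1 .\tag{1.2}$$

The proof also shows that the quasi-likelihood, although in general neither smooth nor concave, has only one critical point near $\theta_0$ with probability tending to one.

Zero residuals serve as degrees of freedom in penalized quantile regression (Li, Liu and Zhu, 2007), and they contribute to the bias of order $1/n$ of quantile estimators (Franguridi, Gafarov and Wüthrich, 2020). They depend on the contrast at the scale $1/n$, so the $n^{-1/2}$-scale expansions of Davis and Dunsmuir (1997), Zhu and Ling (2011) and BBD do not determine them. The finer results of Bassett and Koenker (1978), Knight (2008) and Portnoy (2012) concern linear regression with independent observations, where the count is fixed and the contrast is convex.

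Section 2 sets out the assumptions. Section 3 contains the theorems and examples, Section 4 some numerical values, and Section 5 the proofs.

## 2. Definitions and assumptions

### 2.1. The estimator and its zero residuals

Fix weights $\alpha_j>0$ with $\sum_j j\alpha_j<\infty$. The functions $f_\theta$ and $M_\theta$ are defined on the space $\mathbb X$ of sequences with $\|x\|=\sum_j\alpha_j|x_j|<\infty$. With $\widehat{\mathbf X}_t=(X_{t-1},\dots,X_1,0,0,\dots)$, put

$$\widehat e_t(\theta)=\frac{X_t-f_\theta(\widehat{\mathbf X}_t)}{M_\theta(\widehat{\mathbf X}_t)},\qquad \widehat L_n(\theta)=-\sum_{t=1}^n\Big(\log M_\theta(\widehat{\mathbf X}_t)+|\widehat e_t(\theta)|\Big).$$

The Laplacian QMLE $\widehat\theta_n$ is any measurable maximizer of $\widehat L_n$ on $\Theta$, and

$$K_n=\#\{t\le n:\ \widehat e_t(\widehat\theta_n)=0\}.$$

An interior point of $\Theta$ is *critical* if all one-sided directional derivatives of $\widehat L_n$ are nonpositive there. Interior local maxima and roots of $\partial_\theta\widehat L_n=0$ are critical.

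### 2.2. Stationarity and sensitivity to the noise

For real numbers $z_1,z_2,\dots$, let $X_t(z)$, $t\ge1$, be obtained by running (1.1) from the true past $\mathbf X_1$ with $z_t$ in place of $\zeta_t$. For $\delta_0>0$ write $\bar\zeta_t=\delta_0\lceil|\zeta_t|/\delta_0\rceil$.

**Assumption (S).** $X_t$ is a fixed measurable function of $(\zeta_t,\zeta_{t-1},\dots)$ and $EX_0^2<\infty$. For some $\delta_0>0$ there are variables $L_{s,t}=\ell_{t-s}(\bar\zeta_t,\bar\zeta_{t-1},\dots)\ge0$, $s\le t$, with $\sum_{t\ge0}(1+t)\|L_{0,t}\|_2<\infty$, such that almost surely

$$|X_t(z)-X_t(z')|\le\sum_{s=1}^tL_{s,t}|z_s-z'_s|\quad\text{whenever } |z_s|,|z'_s|\le\bar\zeta_s\text{ for all }s .$$

The usual contraction condition is sufficient, although ARMA–GARCH processes will not need it.

**Lemma 2.1.** *Suppose that $|H_{\theta_0}(x)-H_{\theta_0}(y)|\le\sum_j\alpha_j(H)|x_j-y_j|$ for $H=f,M$, with $\sum_j j\alpha_j(H)<\infty$ and $\sum_j\big(\alpha_j(f)+\|\zeta_0\|_2\,\alpha_j(M)\big)<1$. Then (1.1) has a solution satisfying (S).*

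### 2.3. Conditions for the limit theorems

Let $a_\theta=\partial_\theta f_\theta/M_\theta$ and $b_\theta=\partial_\theta M_\theta/M_\theta$. Write $a_t=a_{\theta_0}(\mathbf X_t)$, $b_t=b_{\theta_0}(\mathbf X_t)$ and

$$\Gamma_F=E[a_0a_0^\top],\qquad\Gamma_M=E[b_0b_0^\top],\qquad\Lambda=\Gamma_M+2g(0)\Gamma_F .$$

- **Condition C1 (Regularity).** $\Theta$ is compact, $\theta_0$ is an interior point, and $M_\theta\ge\underline M>0$. For $H=f,M$, the map $\theta\mapsto H_\theta(x)$ is $\mathcal C^2$, and for $k=0,1,2$, uniformly on $\Theta$,
$$|\partial_\theta^kH_\theta(x)|\le C(1+\|x\|)^{\max(k,1)},\qquad|\partial^k_\theta H_\theta(x)-\partial^k_\theta H_\theta(y)|\le C(1+\|x\|+\|y\|)^k\|x-y\| .$$
- **Condition C2 (Noise).** $E\zeta_0^2<\infty$. The density $g$ is bounded, is continuous and positive on an open interval $\mathcal I\ni0$, possibly unbounded, and vanishes outside $\mathcal I$.
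- **Condition C3 (Identifiability).** If $f_\theta(\mathbf X_0)=f_{\theta_0}(\mathbf X_0)$ and $M_\theta(\mathbf X_0)=M_{\theta_0}(\mathbf X_0)$ a.s., then $\theta=\theta_0$.
- **Condition C4 (Non-degeneracy).** $\Gamma_M+\operatorname{Cov}(a_0)$ is positive definite.

Condition C4 implies that $\Lambda$ is positive definite. The Lipschitz assumptions of BBD imply the bounds in C1 when their coefficients are $O(\alpha_j)$. The extra factor $(1+\|x\|+\|y\|)^k$ is needed for ARMA–GARCH processes. Indeed, for $M=(c_0+c_1(x_1-\varphi x_2)^2)^{1/2}$ the derivative $\partial_{x_1}\partial_\varphi M=-c_0c_1x_2/M^3$ is unbounded.

## 3. Uniqueness and limit law of the zero residuals

### 3.1. Limit theorems

In this subsection (S) and C1–C4 are assumed.

**Theorem 3.1.** *There is $\rho>0$ such that, with probability tending to one, $\widehat\theta_n$ is the only maximizer of $\widehat L_n$ on $\Theta$ and its only critical point in $\mathcal B=\{|\theta-\theta_0|\le\rho\}$.*

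Let $N$ be a centred Gaussian vector with the covariance of $a_0\operatorname{sgn}\zeta_0+b_0(|\zeta_0|-1)$. Let $\pi_1,\dots,\pi_d\in[0,1]$ be the eigenvalues of $2g(0)\Lambda^{-1}\Gamma_F$.

**Theorem 3.2.** *Let $B_i$ be Bernoulli variables with parameters $\pi_i$, with $N,B_1,\dots,B_d$ independent. Then*

$$\big(\sqrt n(\widehat\theta_n-\theta_0),\,K_n\big)\xrightarrow{\ \mathcal D\ }\big(\Lambda^{-1}N,\ B_1+\dots+B_d\big).$$

*In particular (1.2) holds.*

**Corollary 3.1.**

1. *The limit law of $K_n$ charges exactly the integers from $d-\operatorname{rank}\Gamma_M$ to $\operatorname{rank}\Gamma_F$. It is degenerate if and only if the two ranks add up to $d$.*
2. *The probability that $\partial_\theta\widehat L_n(\theta)=0$ has a solution in $\mathcal B$ tends to $\det\Gamma_M/\det\Lambda$.*

We can also say which observations are fitted. Mark observation $t$ by $y_t=(t/n,\mathbf X_t)\in\mathbb Y=[0,1]\times\mathbb X$, and let $\Xi_n=\{y_t:\widehat e_t(\widehat\theta_n)=0\}$. Let $\nu$ be the product of Lebesgue measure and the law of $\mathbf X_0$. For $y=(r,x)$ put $a(y)=a_{\theta_0}(x)$. The distance between two finite configurations is 1 if their sizes differ. Otherwise it is the largest displacement in a best matching, truncated at 1.

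**Theorem 3.3.** *The pair $(\sqrt n(\widehat\theta_n-\theta_0),\Xi_n)$ converges in law to $(\Lambda^{-1}N,\Xi)$. The point process $\Xi$ is independent of $N$ and determinantal: its $k$-point correlation function with respect to $\nu$ is*

$$\det\big[\,2g(0)\,a(y_i)^\top\Lambda^{-1}a(y_j)\,\big]_{i,j\le k}.$$

### 3.2. Comments on the theorems

Three lines of earlier work are closest.

- **Linear regression.** Bassett and Koenker (1978) wrote the density of the LAD estimator as a sum over sets of exactly fitted observations. Knight (2008) obtained the limit law of the covariates of that set, which carries a squared determinant as weight. This is the form that Theorem 3.3 takes when $\Gamma_M=0$, and we borrow the idea of summing over fitted sets. In that setting $K_n=d$, so Theorem 3.2 has no counterpart.

- **Time series.** Davis and Dunsmuir (1997), Zhu and Ling (2011) and BBD treat asymptotic normality, and we claim no novelty for the Gaussian marginal above. Their expansions leave room for many local maxima within $o_P(n^{-1/2})$ of one another. Theorem 3.1 excludes this, and we have not found such a result even for ARMA processes. For nonsmooth contrasts in general, the sample can create local optima that the population contrast lacks (Wang, Díaz and Jiang, 2026).

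- **Local limit methods.** In (1.1), changing one innovation moves the kinks of all later terms of the contrast. We construct a perturbation of the noise that shifts the score by order $\sqrt n$ while moving the kinks by a small fraction of their spacing. Averaging over it is a version of the superstructure method of Davydov, Lifshits and Smorodina (1998). It is followed by a first-moment count of critical points, in the spirit of the Kac–Rice formula. The link between determinantal processes and Bernoulli sums is classical (Hough, Krishnapur, Peres and Virág, 2006).

Condition C4 cannot simply be removed. For $f_\theta=\theta$, $M=1$ and even $n$, the maximizers form the interval of sample medians. The condition excludes homoscedastic models with a free intercept. Our conditions on $g$ and on the decay of $\alpha_j$ are stronger than those stated by BBD, while symmetry of the noise is not needed. We obtain no rate of convergence.

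### 3.3. Examples

**1/ ARMA and ARMA–GARCH processes.** Consider

$$X_t=\sum_{i=1}^p\varphi_iX_{t-i}+\varepsilon_t+\sum_{j=1}^q\vartheta_j\varepsilon_{t-j},\qquad\varepsilon_t=\sigma_t\zeta_t,\qquad\sigma_t^2=c_0+\sum_{i=1}^{p'}c_i\varepsilon_{t-i}^2+\sum_{j=1}^{q'}d_j\sigma^2_{t-j},$$

where $\theta$ collects all the coefficients. Assume that:

- on the compact set $\Theta$, all $c_i$ and $d_j$ are positive, $\sum d_j<1$, and the AR and MA polynomials have no root in the closed unit disc;
- at the interior point $\theta_0$, the AR and MA polynomials are coprime and of degrees $p$ and $q$, and $\sum_{i\ge1}c_iz^i$ and $1-\sum d_jz^j$ are coprime;
- at $\theta_0$ the variance is finite, that is, $E\zeta_0^2\sum_{i\ge1}c_i+\sum d_j<1$.

**Proposition 3.1.** *Under C2, Theorems 3.1–3.3 hold in both of the following cases.*

1. *If $p'=q'=0$, then $P(K_n=p+q)\to1$.*
2. *If $p'\ge1$, then $K_n$ converges to a sum of $p+q$ independent Bernoulli variables with parameters in $(0,1)$. Each of the values $0,1,\dots,p+q$ has positive limiting probability.*

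**2/ ARCH processes with a proportional risk premium.** Let $M_\theta(x)=\theta_1+\sum_{j=2}^d\theta_j|x_{j-1}|$ and $f_\theta=cM_\theta$, with $c$ known. Let $\theta_0$ be an interior point of a compact set $\Theta\subset(0,\infty)^d$.

**Proposition 3.2.** *If C2 holds and $(|c|+\|\zeta_0\|_2)\sum_{j\ge2}\theta_{0,j}<1$, then $K_n$ converges to the binomial law with parameters $d$ and $2g(0)c^2/(1+2g(0)c^2)$.*

## 4. Numerical values

The table gives the limit law of Proposition 3.2 for $d=2$ and $c=1$, for four of the noise distributions used by BBD, normalized by $E|\zeta_0|=1$. The entries are evaluations of the formula, not simulations.

| Noise | $2g(0)$ | No zero residual | One | Two |
|---|---|---|---|---|
| Laplace | $1$ | 0.250 | 0.500 | 0.250 |
| Student $t_3$ | $8/\pi^2$ | 0.305 | 0.495 | 0.200 |
| Gaussian | $2/\pi$ | 0.373 | 0.475 | 0.151 |
| Uniform | $1/2$ | 0.444 | 0.444 | 0.111 |

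## 5. Proofs

*Proof of Lemma 2.1.* The solution exists by Doukhan and Wintenberger (2008), and it is the $L^2$ limit of Picard iterations started at zero. Choose $\delta_0$ so that the numbers $\gamma_j=\alpha_j(f)+\|\bar\zeta_0\|_2\,\alpha_j(M)$ have sum less than 1. Let $\bar X$ be the stationary $L^2$ solution of

$$\bar X_t=|f_{\theta_0}(0)|+\sum_j\alpha_j(f)\bar X_{t-j}+\bar\zeta_t\bar M_t,\qquad\bar M_t=M_{\theta_0}(0)+\sum_j\alpha_j(M)\bar X_{t-j}.$$

Comparing the iterations gives $|X_t|\le\bar X_t$, and induction gives $|X_t(z)|\le\bar X_t$. The inequality in (S) therefore holds with

$$L_{s,s}=\bar M_s,\qquad L_{s,t}=\sum_{j=1}^{t-s}\big(\alpha_j(f)+\bar\zeta_t\alpha_j(M)\big)L_{s,t-j}.$$

By independence, $\|L_{0,t}\|_2\le\|\bar M_0\|_2\sum_{k\ge0}(\gamma^{*k})_t$. This sequence is summable against $1+t$ because $\sum\gamma_j<1$ and $\sum j\gamma_j<\infty$. ∎

### 5.1. Notation and expansions of the gradient

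We abbreviate "with probability tending to one" to w.h.p. Put $\mathcal F_t=\sigma(\zeta_s,s\le t)$, $\Delta=\theta-\theta_0$, $m=\lfloor n^{1/4}\rfloor$, and

$$U_t=1+\|\mathbf X_t\|,\quad Z_t=1+|\zeta_t|,\quad\tau_t=\|\mathbf X_t-\widehat{\mathbf X}_t\|,\quad s_t=\operatorname{sgn}\zeta_t,$$

$$D_t=a_ts_t+b_t(|\zeta_t|-1),\qquad T_n=\sum_{t=1}^nD_t .$$

The $D_t$ are stationary ergodic martingale differences, so $n^{-1/2}T_n\to N$ in law. Since $\|\tau_t\|_2\le C\sum_{j\ge t}\alpha_j$,

$$E[U_0^2Z_0^2]<\infty,\qquad\sum_{t\ge1}E[U_tZ_t\tau_t]<\infty,\qquad\tau_t\to0\ \text{ and }\ \max_{t\le n}U_t=o(\sqrt n)\ \text{ a.s.}\tag{5.1}$$

For $e=(X-f_\theta(x))/M_\theta(x)$ and fixed $\lambda\in[-1,1]$, the gradient and Hessian in $\theta$ of $\log M_\theta+\lambda e$ are

$$p=b_\theta-\lambda(a_\theta+eb_\theta),\qquad\partial p=(1-\lambda e)\partial b_\theta-\lambda\,\partial a_\theta+\lambda b_\theta(a_\theta+eb_\theta)^\top .$$

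Let primes denote values at $(\theta',X',x')$, with $\theta,\theta'$ in a ball contained in $\Theta$. Set $U=1+\|x\|+\|x'\|$ and $r=|X-X'|+\|x-x'\|$. By C1, the sizes and the Lipschitz constants in $x$ are at most $CU$ for $a_\theta,b_\theta$, and at most $CU^2$ for $\partial a_\theta,\partial b_\theta$. Together with $M'(e'-e)=(X'-X)-(f'-f)-e(M'-M)$, this gives

$$\begin{gathered}|e'-e|+U^{-1}|p'-p|\le C(1+|e|)(U|\theta'-\theta|+r),\\ |\partial p|\le CU^2(1+|e|),\qquad|\partial p'-\partial p|\le CU^2(1+|e|)\,r\quad\text{if }\theta'=\theta .\end{gathered}\tag{5.2}$$

Write $e_t(\theta),p_t(\theta,\lambda)$ for the values at $(X_t,\mathbf X_t)$, and use hats for the values at $(X_t,\widehat{\mathbf X}_t)$. Then

$$1+|e_t(\theta)|\le CZ_t(1+U_t|\Delta|),\qquad p_t(\theta_0,s_t)=-D_t,\qquad E\,\partial p_t(\theta_0,s_t)=\Gamma_M .$$

Call $\lambda\in[-1,1]^n$ *compatible* with $\theta$ if $\lambda_t=\operatorname{sgn}\widehat e_t(\theta)$ whenever $\widehat e_t(\theta)\ne0$. Put $\widehat P_n(\theta,\lambda)=\sum_t\widehat p_t(\theta,\lambda_t)$. The derivative of $-\widehat L_n$ in direction $u$ is the maximum of $u^\top\widehat P_n(\theta,\lambda)$ over compatible $\lambda$. By convex separation, $\theta$ is critical if and only if $\widehat P_n(\theta,\lambda)=0$ for some compatible $\lambda$.

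To locate the kinks, put

$$\phi_t(\theta)=\frac{f_\theta(\mathbf X_t)-f_{\theta_0}(\mathbf X_t)}{M_{\theta_0}(\mathbf X_t)},$$

and define $\widehat\phi_t(\theta)$ by replacing only $f_\theta(\mathbf X_t)$ with $f_\theta(\widehat{\mathbf X}_t)$. Then

$$\begin{gathered}\widehat e_t(\theta)=\frac{M_{\theta_0}(\mathbf X_t)}{M_\theta(\widehat{\mathbf X}_t)}\big(\zeta_t-\widehat\phi_t(\theta)\big),\\ |\widehat\phi_t-\phi_t|\le C\tau_t,\qquad|\partial\phi_t|\le CU_t,\qquad|\partial\phi_t(\theta)-a_t|\le CU_t^2|\Delta| .\end{gathered}\tag{5.3}$$

The first lemma uses bracketing, as in Pollard (1985) and Zhu and Ling (2011).

**Lemma 5.1.** *There is $\rho>0$ such that w.h.p. every maximizer of $\widehat L_n$ is a critical point in $\mathcal B$. Uniformly over the critical points in $\mathcal B$,*

$$\sqrt n\,\Lambda\Delta=n^{-1/2}T_n+o_P(1).$$

*Proof.* We first show that for each $\epsilon\in(0,1)$ there is $\rho>0$ such that, w.h.p.,

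$$|\widehat P_n(\theta,\lambda)+T_n-n\Lambda\Delta|\le C\epsilon(\sqrt n+n|\Delta|)\tag{5.4}$$

for all $|\Delta|\le\rho$ and all compatible $\lambda$, with $C$ independent of $\epsilon$.

The following remark is used twice. Let $\psi_t(\theta)$ be stationary, ergodic and differentiable at $\theta_0$, with $|\psi_t(\theta)-\psi_t(\theta_0)|\le CU_t^2Z_t|\Delta|$. For small $\rho$, w.h.p.,

$$\Big|\sum_{t\le n}\big(\psi_t(\theta)-\psi_t(\theta_0)\big)-nE[\partial\psi_0(\theta_0)]\Delta\Big|\le\epsilon n|\Delta|\qquad(|\Delta|\le2\rho).\tag{5.5}$$

Indeed, the supremum over this ball of the Taylor remainder divided by $|\Delta|$ has a mean that tends to 0 with $\rho$, and the ergodic theorem applies to it.

*1/ Frozen signs.* By (5.1) and (5.2),

$$\sum_t|\widehat p_t(\theta,s_t)-p_t(\theta,s_t)|\le C\sum_tU_tZ_t\tau_t(1+U_t|\Delta|)=O(1)+o(n)|\Delta|\quad\text{a.s.}$$

So (5.5) gives $\widehat P_n(\theta,(s_t))=-T_n+n\Gamma_M\Delta$, up to the error allowed in (5.4).

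*2/ Sign changes.* What remains is $\sum_t(s_t-\lambda_t)(a_\theta+\widehat e_tb_\theta)(\widehat{\mathbf X}_t)$. If $\lambda_t\ne s_t$, then $\zeta_t$ lies between $0$ and $\widehat\phi_t(\theta)$, so $|\zeta_t|+|\widehat e_t(\theta)|\le C(U_t|\Delta|+\tau_t)$. Replacing the sum by $S=\sum_t(s_t-\lambda_t)a_t$ thus costs at most

$$C|\Delta|\sum_tU_t^2\,\mathbf 1\{|\zeta_t|\le C(U_t\rho+\tau_t)\}+C\sum_tU_t\tau_t ,$$

which is within the allowed error for small $\rho$.

For each $j\ge0$ with $r_j=2^j/\sqrt n\le2\rho$, choose an $\epsilon r_j$-net of $\{|\Delta|\le r_j\}$ whose size depends only on $\epsilon$ and $d$. Given $\theta$, take the least $j$ with $|\Delta|\le r_j$ and a nearest net point $\theta^*$. By (5.3), $|S-S^*|\le2R^*$, where

$$S^*=\sum_t\big(s_t-\operatorname{sgn}(\zeta_t-\phi_t(\theta^*))\big)a_t,\qquad R^*=\sum_t|a_t|\,\mathbf 1\{|\zeta_t-\phi_t(\theta^*)|\le C(\epsilon r_jU_t+\tau_t)\}.$$

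Each of these sums differs from its compensator by a martingale with variance at most

$$nv_{n,j}:=C\sum_tE[U_t^2\min(1,r_jU_t+\tau_t)].$$

The $v_{n,j}$ are bounded and tend to 0 for fixed $j$. The probability that any of these martingales exceeds its threshold $\epsilon nr_j$ is therefore at most $C_\epsilon\sum_j4^{-j}v_{n,j}\to0$.

The compensator of $R^*$ is w.h.p. at most $C\epsilon nr_j$. That of $S^*$ is $2\sum_ta_t\int_0^{\phi_t(\theta^*)}g$, which by (5.5) is within $C\epsilon nr_j$ of $2ng(0)\Gamma_F\Delta$. As $nr_j\le\sqrt n+2n|\Delta|$, (5.4) follows.

*3/ Conclusion.* Fix $\rho$ corresponding to an $\epsilon$ for which $C\epsilon$ is below half the smallest eigenvalue of $\Lambda$. By (5.4), the critical points in $\mathcal B$ are uniformly within $O_P(n^{-1/2})$ of $\theta_0$. Applying (5.4) with arbitrarily small $\epsilon$ gives the expansion.

For consistency, let $q_t=\log M_\theta(\mathbf X_t)+|e_t(\theta)|$. On $\Theta$ we have $|q_t|\le CU_tZ_t$, and truncating the past changes $q_t$ by at most $CU_tZ_t\tau_t$. So $-\widehat L_n/n\to Eq_0$ uniformly, a.s. With $\mu=M_{\theta_0}(\mathbf X_0)/M_\theta(\mathbf X_0)$,

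$$E[q_0(\theta)-q_0(\theta_0)\mid\mathcal F_{-1}]=\mu\int|z-\phi_0(\theta)|\,g(z)\,dz-\log\mu-1\ge0 .$$

Equality requires $\phi_0(\theta)=0$ and $\mu=1$. By C3, all maximizers converge to $\theta_0$. ∎

Let $\mathcal R_n(R)$ be the set of pairs $(\theta,\lambda)$ such that $|\Delta|\le R/\sqrt n$, $\lambda\in[-1,1]^n$, and $\lambda_t=s_t$ whenever $|\zeta_t|>R(U_t/\sqrt n+\tau_t)$. By (5.3), compatible pairs with $|\Delta|\le R/\sqrt n$ belong to $\mathcal R_n(R')$ for some constant $R'$.

**Lemma 5.2.** *For each $R$, $\ \sup_{\mathcal R_n(R)}|n^{-1}\partial_\theta\widehat P_n(\theta,\lambda)-\Gamma_M|\to0$ a.s.*

*Proof.* By (5.1) and (5.2), removing the hats costs at most $Cn^{-1}\sum_tU_t^2Z_t\tau_t\to0$. For small $\epsilon$, let $\omega_t(\epsilon)$ be the supremum of $|\partial p_t(\theta,\lambda)-\partial p_t(\theta_0,s_t)|$ over $U_t|\Delta|\le\epsilon$ and $|\lambda|\le1$, subject to $\lambda=s_t$ if $|\zeta_t|>\epsilon$. Then $\omega_t(\epsilon)\le CU_t^2Z_t$, and $\omega_t(\epsilon)\to0$ a.s. as $\epsilon\to0$.

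By (5.1), for large $n$ this supremum covers all $t\le n$ outside a fixed, random, initial segment. That segment contributes $O(1/n)$. By the ergodic theorem the upper limit is at most $E\omega_0(\epsilon)$, which tends to 0. ∎

### 5.2. A perturbation of the noise

A superscript $h$ denotes a quantity computed from a modified noise $\zeta^h$ through (1.1). Let $B_\eta=\{h\in\mathbb R^d:|h|\le\eta\}$.

**Lemma 5.3.** *There are constants $c,C>0$ and, for each $n$, sequences $\zeta^h$, $h\in B_1$, with $\zeta^0=\zeta$ and $\zeta^h_t=\zeta_t$ for $t\notin\{1,\dots,n\}$, having the following properties.*

**(a)** *For every measurable set $A$, $\ |P(\zeta^h\in A)-P(\zeta\in A)|\le C|h|$ and $P(\zeta^h\in A)\le CP(\zeta\in A)^{1/2}$.*

**(b)** *If $|\zeta_t|<c$, then $\zeta_t^h=\zeta_t$. Otherwise $s_t\zeta_t^h\ge c$. For all $t\le n$,*
$$|\zeta_t^h-\zeta_t^{h'}|+|X_t^h-X_t^{h'}|\le C|h-h'|/\sqrt n .$$

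**(c)** *For $\delta>0$ and $0<\eta\le1/5$ there are random sets $E_n\subset B_\eta$, with $E\operatorname{vol}(B_\eta\setminus E_n)\to0$, on which $r_n(h)=n^{-1/2}(T_n^h-T_n)-h$ is $\delta$-Lipschitz and bounded by $\delta\eta$.*

**(d)** *For each $R$, uniformly over $h\in B_\eta$ and $(\theta,\lambda)\in\mathcal R_n(R)$,*
$$|\widehat P_n^h(\theta,\lambda)+T_n^h-\widehat P_n(\theta,\lambda)-T_n|\le\eta\,O_P(1)+o_P(1),$$
*where the $O_P(1)$ term does not depend on $\eta\le1$.*

*Proof.* *1/ The score can be moved in every direction.* By (S) and stationarity, $a_t$ and $b_t$ are locally Lipschitz functions of $\zeta_s\in\mathcal I$ when the other innovations are fixed. So $D_{s,t}=\partial D_t/\partial\zeta_s$ exists a.s., and

$$|D_{s,t}|\le\bar D_{s,t}:=CU_tZ_t\Big(\mathbf 1_{s=t}+\sum_{j=1}^{t-s}\alpha_jL_{s,t-j}\Big),\qquad\sum_{t\ge0}E\bar D_{0,t}<\infty .$$

Put $G=\sum_{t\ge0}D_{0,t}$, and suppose that $v^\top G=0$ a.s. We have $D_{0,0}=b_0s_0$. For $t\ge1$, $D_{0,t}=\dot a_ts_t+\dot b_t(|\zeta_t|-1)$, where the derivatives $\dot a_t,\dot b_t$ with respect to $\zeta_0$ are $\mathcal F_{t-1}$-measurable. These terms are martingale differences, so conditioning on each $\mathcal F_t$ shows that every $v^\top D_{0,t}$ vanishes.

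Hence $v^\top b_0=0$. Since $s_t$ and $|\zeta_t|-1$ are linearly independent, also $v^\top\dot a_t=0$ for all $t\ge1$. As $\mathcal I$ is an interval, stationarity shows that $v^\top a_0$ is a.s. unchanged when any one innovation is resampled. By Kolmogorov's zero–one law it is constant, and C4 gives $v=0$. With $Y=G/(1+|G|)$, the matrix $E[GY^\top]$ is therefore positive definite.

*2/ Construction.* Let $\beta_t=\|L_{0,t}\|_2^{2/3}$. Hölder's inequality and (S) give $\sum\beta_t<\infty$, and Markov's inequality gives $P(L_{0,t}>\beta_t)\le\beta_t$. By the Borel–Cantelli lemma, there is a.s. a finite $k$ with $L_{0,t}\le k\beta_t$ for all $t\ge0$.

For an integer $k$, divide $\mathbb R$ into cells by the grid $c\mathbb Z$, where $c=2^{-k}\delta_0$. Let $\kappa_t$ be the cell of $\zeta_t$ and $\mathcal K_k=\sigma(\kappa_t,t\in\mathbb Z)$. These fields increase to the field of the whole noise, and the $L_{s,t}$ are measurable for each of them. Write $\zeta_t=\Psi_{\kappa_t}(\xi_t)$, where $\Psi_\kappa$ is the conditional quantile function on $\kappa$ composed with the standard normal distribution function $\Phi$. The $\xi_t$ are i.i.d. standard normal and independent of $\mathcal K_k$.

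Let $\mathcal A_k\in\mathcal K_k$ be the event that:

- $L_{0,t}\le k\beta_t$ for all $t\ge0$;
- the closure of $\kappa_0$ lies in $\mathcal I\setminus\{0\}$, and $\sup_{\kappa_0}g\le2\inf_{\kappa_0}g$.

Then $P(\mathcal A_k)\to1$. On $\mathcal A_k$, the derivative $\Psi'=\Psi'_{\kappa_0}(\xi_0)$ lies between $c\Phi'(\xi_0)/2$ and $2c\Phi'(\xi_0)$. Define

$$w_0=\mathbf 1_{\mathcal A_k}\frac{E[Y\mid\mathcal K_k]}{E[\Psi'\mid\mathcal K_k]},\qquad J=E[G\,\Psi'w_0^\top].$$

On $\mathcal A_k$ the ratio $\Psi'/E[\Psi'\mid\mathcal K_k]$ is bounded by an absolute constant and has conditional mean 1. Since $E[G\mid\mathcal K_k]\to G$ in $L^1$, we get $J\to E[GY^\top]$ as $k\to\infty$.

Fix $k$ such that $J$ is invertible, and multiply $w_0$ by a constant matrix so that $J=I$. Let $w_t$ be the time shifts of $w_0$; they are bounded and $\mathcal K_k$-measurable. Set

$$\zeta_t^h=\Psi_{\kappa_t}\big(\xi_t+n^{-1/2}w_t^\top h\big),\qquad1\le t\le n .$$

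*3/ Proof of (a) and (b).* Given $\mathcal K_k$, this is a deterministic Gaussian shift of squared length at most $C|h|^2$. Its likelihood ratio has second moment at most $e^{C|h|^2}$, and (a) follows from the Cauchy–Schwarz inequality.

Each innovation stays in its cell, and those in the two cells adjacent to 0 do not move. If $\zeta_s$ moves, then $L_{s,t}\le k\beta_{t-s}$ for all $t\ge s$. So (S) gives (b). In particular $U_t^h\le CU_t$ and $Z_t^h\le CZ_t$, while $s_t$, $\tau_t$, $L_{s,t}$ and $w_t$ are unchanged.

*4/ Proof of (c).* Given the cells and the past, $T_n$ is locally Lipschitz in $(\xi_1,\dots,\xi_n)$, hence differentiable almost everywhere. By (a), for each $h$ we have a.s. $\partial_hr_n(h)=J_n^h-I$, where

$$J_n=\frac1n\sum_{1\le s\le t\le n}D_{s,t}\,\Psi'_{\kappa_s}(\xi_s)\,w_s^\top .$$

The ergodic theorem and the summability of $E\bar D_{0,t}$ give $J_n\to I$ in $L^1$. By (a), $J_n^h\to I$ in probability. Moreover $|J_n^h|\le Cn^{-1}\sum_{s=1}^n\sum_{t\ge s}\bar D_{s,t}$, a uniformly integrable bound that does not involve $h$. Thus $E|\partial_hr_n(h)|\to0$, boundedly in $h$. Integration along a segment gives $E|r_n(h)|\to0$ as well.

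Let $\mathcal M$ be the Hardy–Littlewood maximal function of $\mathbf 1_{B_1}|\partial_hr_n|$. We use the weak $(1,1)$ inequality and the pointwise inequality of Bojarski and Hajłasz (1993):

$$\operatorname{vol}\{\mathcal M>x\}\le\frac{C_d}{x}\int_{B_1}|\partial_hr_n|,\qquad|r_n(h)-r_n(h')|\le C_d|h-h'|\big(\mathcal M(h)+\mathcal M(h')\big)\quad\text{on }B_{1/5}.$$

The set $E_n=\{h\in B_\eta:\mathcal M(h)\le\delta/(2C_d),\ |r_n(h)|\le\delta\eta\}$ has the required properties.

*5/ Proof of (d).* We may assume $\max_{t\le n}U_t\le\sqrt n$. Constants here depend on $R$. Write

$$\widehat p_t(\theta,\lambda_t)+D_t=\big[\widehat p_t(\theta,\lambda_t)-p_t(\theta,\lambda_t)\big]+\big[p_t(\theta,\lambda_t)-p_t(\theta_0,\lambda_t)\big]+(s_t-\lambda_t)(a_t+\zeta_tb_t).$$

We bound the effect of the perturbation on each term, using (5.2) and (b).

- For either sample, the first term sums over $t>m$ to at most $C\sum_{t>m}U_tZ_t\tau_t=o_P(1)$. For $t\le m$ it changes by at most $CU_t^2Z_t/\sqrt n$, and these bounds sum to $o_P(1)$.
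- The second term is an integral of $\partial p_t$ along a segment of length at most $R/\sqrt n$. It changes by at most $C\eta U_t^2Z_t/n$.
- The third term vanishes unless $|\zeta_t|\le R(U_t/\sqrt n+\tau_t)$. For such $t$ the $Z_t$ are uniformly $O_P(1)$, and the change is at most $C\eta U_tZ_t/\sqrt n$. Finally,
$$n^{-1/2}\sum_tE\big[U_t\mathbf 1\{|\zeta_t|\le R(U_t/\sqrt n+\tau_t)\}\big]\le C .$$

Together these prove (d). ∎

### 5.3. The kinks at scale $1/n$

Fix a constant $C_1$, to be chosen in (5.10), and a deterministic sequence $\theta_n=\theta_0+O(n^{-1/2})$. Define

$$z_t=n\big(\zeta_t-\phi_t(\theta_n)\big),\qquad I_n=\{m<t\le n:|z_t|\le C_1(U_t+n\tau_t)\},\qquad\Pi_n=\{(z_t,y_t):t\in I_n\}.\tag{5.6}$$

Since $g$ is bounded,

$$P(t\in I_n\mid\mathcal F_{t-1})\le C(U_t/n+\tau_t).\tag{5.7}$$

For $y=(r,x)$ put $U(y)=1+\|x\|$. Let $\Pi$ be a Poisson process on $\mathbb R\times\mathbb Y$, independent of $N$, with the finite intensity $g(0)\mathbf 1\{|z|\le C_1U(y)\}\,dz\,\nu(dy)$.

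**Lemma 5.4.** *$(n^{-1/2}T_n,\Pi_n)\to(N,\Pi)$ in law, and $\max_{t\in I_n}n\tau_t\to0$ in probability.*

*Proof.* By (5.7), the probability that $n\tau_t>\epsilon$ for some $t\in I_n$ is at most $C\sum_{t>m}E[U_t\tau_t/\epsilon+\tau_t]\to0$.

Take $v\in\mathbb R^d$ and a bounded continuous real function $\psi$ on $\mathbb R\times\mathbb Y$. Put

$$A_t=e^{iv^\top D_t/\sqrt n}-1,\qquad A'_t=\big(e^{i\psi(z_t,y_t)}-1\big)\mathbf 1_{t\in I_n},$$

and write $E_{t-1}$ for expectation given $\mathcal F_{t-1}$. As in the martingale central limit theorem, $\sum_tE_{t-1}A_t\to-\frac12\operatorname{Var}(v^\top N)$ in probability. For $t>m$,

$$E_{t-1}A'_t=\frac1n\int_{|z|\le C_1U_t}\big(e^{i\psi(z,y_t)}-1\big)\,g\big(\phi_t(\theta_n)+z/n\big)\,dz+O(\tau_t).$$

The argument of $g$ tends to 0 uniformly, by (5.1). By the ergodic theorem, the empirical measure of the $y_t$ converges weakly to $\nu$, together with the mean of $U$. So $\sum_tE_{t-1}A'_t$ tends to the integral of $e^{i\psi}-1$ against the intensity of $\Pi$. The condition $t\in I_n$ forces $|\zeta_t|\le1$ for large $n$, so (5.1) and (5.7) also give $\sum_tE_{t-1}|A_tA'_t|\to0$.

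All three conditional expectations are $O(U_t^2/n+\tau_t\mathbf 1_{t>m})$. These bounds have a bounded sum and a vanishing maximum. Hence $\prod_tE_{t-1}[(1+A_t)(1+A'_t)]$ converges in probability to $E\exp(iv^\top N+i\Pi(\psi))\ne0$.

When the product of the conditional characteristic functions of an adapted array converges in probability to a nonzero constant, the characteristic function of the sum has the same limit (Jakubowski, 1986). Convergence in law of $\Pi_n(\psi)$ for all bounded continuous $\psi$ characterizes convergence of finite point processes (Kallenberg, 2017, Chapter 4). The pair is therefore tight, and its limit is identified. ∎

We next construct $\Xi$. For the $d\times k$ matrix $A=(a(y_1),\dots,a(y_k))$, put

$$W(y_1,\dots,y_k)=(-1)^k\det\begin{pmatrix}\Gamma_M&A\\A^\top&0\end{pmatrix}.$$

This vanishes if $\operatorname{rank}A<k$. Otherwise, let the columns of $O$ be an orthonormal basis of $\ker A^\top$. A change of basis gives $W=\det(O^\top\Gamma_MO)\det(A^\top A)\ge0$, empty determinants being 1. For bounded measurable $\psi$,

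$$\sum_{k=0}^d\frac{(2g(0))^k}{k!}\int W\prod_{i=1}^k\psi(y_i)\,d\nu^{\otimes k}=\det\Big(\Gamma_M+2g(0)\int\psi\,aa^\top d\nu\Big).\tag{5.8}$$

Indeed, if $\Gamma_M$ is invertible, then $W=\det\Gamma_M\det(A^\top\Gamma_M^{-1}A)$ and (5.8) is the Cauchy–Binet expansion. The general case follows by continuity in $\Gamma_M$. Taking $\psi=1$ shows that

$$E\,H(\Xi)=\frac1{\det\Lambda}\sum_{k=0}^d\frac{(2g(0))^k}{k!}\int H(\{y_1,\dots,y_k\})\,W\,d\nu^{\otimes k}\tag{5.9}$$

defines the law of a random configuration $\Xi$. We take it independent of $N$.

From now on $F(w,\cdot)$ is a Lipschitz function of a vector $w\in\mathbb R^d$ and a configuration in $\mathbb Y$, with values in $[0,1]$. Consider a finite family $\varpi=\{(z_i,y_i)\}$, vectors $\widetilde a_i$, and numbers $\epsilon_i,r\ge0$. For a vector $\sigma$ with entries $\sigma_i\in\{-1,0,1\}$, let $\mathcal E_\sigma$ be the closed $r$-neighbourhood of the set of points

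$$\Gamma_Mu-\sum_i\lambda_i\widetilde a_i,\qquad u\in[0,1]^d,$$

subject to the constraints

- $|\lambda_i|\le1$ and $|z_i-a(y_i)^\top u|\le\epsilon_i$, if $\sigma_i=0$;
- $\lambda_i=\sigma_i$ and $\sigma_i(z_i-a(y_i)^\top u)\ge-\epsilon_i$, if $\sigma_i\ne0$.

Up to a translation, this set will contain every value of the score that produces a critical point with signs $\sigma$ in a given cube of side $1/n$. Put

$$V=\sum_\sigma\big(F(w,\{y_i:\sigma_i=0\})+\delta\big)\operatorname{vol}\mathcal E_\sigma .$$

Each $\mathcal E_\sigma$ lies in the sum of a cube and the segments $[-1,1]\widetilde a_i$. The volume of such a sum is a sum of absolute determinants of its generators. So $V\le C\prod_i3(1+|\widetilde a_i|)$ when $r,\delta\le1$. Write $V^\delta(w,\varpi)$ for $V$ when $\widetilde a_i=a(y_i)$, $\epsilon_i=\delta U(y_i)$ and $r=2\delta$.

**Lemma 5.5.** *$V^\delta$ is upper semicontinuous, and $\lim_{\delta\downarrow0}EV^\delta(N,\Pi)\le\det\Lambda\cdot EF(N,\Xi)$.*

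*Proof.* As functions of the data and of $\delta$, the sets $\mathcal E_\sigma$ are compact, locally bounded and have closed graph. This gives upper semicontinuity, and also $V^\delta\downarrow V^0$. The bound $C\prod_iCU(y_i)$ is integrable under $\Pi$ because $\int U^2d\nu<\infty$. It remains to bound $EV^0(N,\Pi)$.

Fix a subset $S$ of $k$ points of $\Pi$, with matrix $A$ and positions $z_S$, and sum over the $\sigma$ whose zero set is $S$. If $\operatorname{rank}A<k$, the equation $A^\top u=z_S$ has a.s. no solution. Otherwise it defines a flat of dimension $d-k$, which a.s. lies in none of the other hyperplanes $\{a(y_i)^\top u=z_i\}$. The sign vectors then partition the intersection of this flat with the cube, up to null sets.

On each piece, the map $(u,\lambda_S)\mapsto\Gamma_Mu-A\lambda_S$ has Jacobian

$$|\det(\Gamma_MO,\,A)|=\det(O^\top\Gamma_MO)\det(A^\top A)^{1/2}.$$

The volumes of these $\mathcal E_\sigma$ therefore add up to

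$$2^k\det(O^\top\Gamma_MO)\det(A^\top A)^{1/2}\ \operatorname{vol}_{d-k}\{u\in[0,1]^d:A^\top u=z_S\}.$$

By the coarea formula, the last factor integrates over $z_S\in\mathbb R^k$ to $\det(A^\top A)^{1/2}$. The whole expression thus integrates to $2^kW$. The $k$-th factorial moment measure of $\Pi$ is at most $g(0)^k\,dz_S\,d\nu^{\otimes k}$. Summing over $k$ and using (5.9) gives the bound. ∎

### 5.4. Counting critical points

Tile $\mathbb R^d$ by cubes $Q=\theta_Q+n^{-1}[0,1)^d$, and put $v_Q=\sqrt n(\theta_Q-\theta_0)$. The *type* of a critical point $\theta\in\mathcal B$ is the pair formed by its cube and its sign vector $\sigma=(\operatorname{sgn}\widehat e_t(\theta))_{t\le n}$, with $\operatorname{sgn}0=0$. Let

$$\mathcal N_n(F)=\sum_{\text{types }(Q,\sigma)\text{ that occur}}F\big(n^{-1/2}T_n,\{y_t:\sigma_t=0\}\big).$$

**Lemma 5.6.** *$\limsup_nE\min(2,\mathcal N_n(F))\le EF(N,\Xi)$.*

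*Proof.* Fix $\delta\in(0,1/2)$, and then $R\ge1$ with $P(|\Lambda^{-1}N|\ge R-1)\le\delta$. Next fix $\eta\le\min(1/5,1/R)$, small in terms of $\delta$, $R$ and $F$. Let $h$ be uniform on $B_\eta$ and independent of the noise. By Lemma 5.3(a), replacing $\mathcal N_n$ by $\mathcal N_n^h$ changes the expectation by at most $\delta$.

Lemma 5.3(a) also shows that Lemma 5.1 applies to the perturbed sample. By Lemma 5.3(c), outside an event of probability $\delta+o(1)$ we have $h\in E_n$, and the cube of every perturbed type satisfies $|v_Q|\le R$ and

$$\mathcal G_Q:\qquad|\Lambda v_Q-n^{-1/2}T_n|\le(1+2\delta)\eta .$$

For a cube with $|v_Q|\le R$, define $z_t$, $I_Q$ and $\Pi_Q$ by (5.6) at $\theta_Q$, from the unperturbed sample.

*1/ Only the signs in $I_Q$ can vary.* Let $\theta=\theta_Q+u/n\in Q$. Writing $f_\theta-f_{\theta_0}$ as an integral of $\partial_\theta f$ and using C1 and Lemma 5.3(b), we get $|\phi_t^h(\theta)-\phi_t(\theta)|\le CR\eta U_t/n$. Together with (5.3), this gives

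$$\begin{aligned}\big|n(\widehat\phi_t^h(\theta)-\phi_t(\theta_Q))\big|&\le C_1(U_t+n\tau_t),\\ \big|n(\widehat\phi_t^h(\theta)-\phi_t(\theta_Q))-a_t^\top u\big|&\le\epsilon_t:=C\big(n\tau_t+R\eta U_t+RU_t^2/\sqrt n\big).\end{aligned}\tag{5.10}$$

This fixes $C_1$. Since $R\eta\le1$, it does not depend on $\delta$, $R$ or $\eta$.

The following statements hold w.h.p., simultaneously for all these cubes, all $\theta\in Q$ and all $h\in B_\eta$.

For $t>m$ we have $|\widehat\phi_t^h(\theta)|<c$, and $t\in I_Q$ implies $|\zeta_t|<c$. If $|\zeta_t|\ge c$, the sign of $\widehat e_t^h(\theta)$ is thus $s_t$. If $|\zeta_t|<c$, then $\zeta_t^h=\zeta_t$, and the sign is that of $z_t-n(\widehat\phi^h_t(\theta)-\phi_t(\theta_Q))$. For $t\notin I_Q$ this is the sign of $z_t$.

For $t\le m$, the number $\zeta_t^h-\widehat\phi_t^h(\theta)$ is within $CRU_t/\sqrt n$ of $\zeta_t-\widehat\phi_t(\theta_0)$. As $g$ is bounded, the two have the same nonzero sign for all $t\le m$, except with probability $O(m/\sqrt n)$.

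Consequently, for $t\notin I_Q$, the sign of $\widehat e_t^h(\theta)$ equals $\lambda_t^Q:=\operatorname{sgn}\widehat e_t(\theta_Q)\ne0$. Put $\lambda_t^Q=0$ for $t\in I_Q$.

*2/ The equation of a critical point.* Let $\theta=\theta_Q+u/n$ be critical for the perturbed sample, with multipliers $\lambda$ and signs $\sigma$. By step 1, $(\theta,\lambda)\in\mathcal R_n(R')$ for a constant $R'$ depending on $R$. Put

$$\widetilde a_t=a_{\theta_Q}(\widehat{\mathbf X}_t)+\widehat e_t(\theta_Q)\,b_{\theta_Q}(\widehat{\mathbf X}_t).$$

Apply Lemmas 5.3(d) and 5.2 to the equation $\widehat P_n^h(\theta,\lambda)=0$. For small $\eta$, outside a single event of probability $\delta+o(1)$,

$$\Big|T_n^h-T_n-\widehat P_n(\theta_Q,\lambda^Q)-\Gamma_Mu+\sum_{t\in I_Q}\lambda_t\widetilde a_t\Big|\le\delta .$$

By (5.10), this means that

$$T_n^h\in T_n+\widehat P_n(\theta_Q,\lambda^Q)+\mathcal E_\sigma ,\tag{5.11}$$

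where $\mathcal E_\sigma$ is built from $\Pi_Q$, these $\widetilde a_t$ and $\epsilon_t$, and $r=\delta$. The set on the right does not depend on $h$. Let $V_Q$ be the corresponding value of $V$, with $w=n^{-1/2}T_n$. For small $\eta$ and large $n$, the perturbation changes the weight $F$ of a type by at most $\delta$.

*3/ Integration in $h$.* On $E_n$, the map $h\mapsto T_n^h$ expands distances by a factor of at least $(1-\delta)\sqrt n$. The $h\in E_n$ satisfying (5.11) therefore have volume at most $((1-\delta)\sqrt n)^{-d}\operatorname{vol}\mathcal E_\sigma$. For any events $\Omega_n$ of the unperturbed sample with $P(\Omega_n)\to1$, summation over types gives

$$E\min(2,\mathcal N_n(F))\le5\delta+o(1)+\frac{n^{-d/2}}{(1-\delta)^d\operatorname{vol}B_\eta}\sum_{|v_Q|\le R}E\big[V_Q\mathbf 1_{\Omega_n\cap\mathcal G_Q}\big].\tag{5.12}$$

*4/ Uniform integrability.* Constants in this step depend on $R$. Choose $\chi\ge1$ increasing to infinity with $E[U_0^2\chi(U_0)^2]<\infty$. Let $\Omega_n$ be the event that $U_t\le\sqrt n$ and $\tau_t\le1$ for $m<t\le n$, and that

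$$\sum_{m<t\le n}U_t\chi(U_t)(U_t/n+\tau_t)\le E[U_0^2\chi(U_0)]+1 .$$

Then $P(\Omega_n)\to1$. On $\Omega_n$, (5.3) gives $|\widehat e_t(\theta_Q)|\le C(U_t/n+\tau_t)$ for $t\in I_Q$, and hence

$$|\widetilde a_t-a_t|\le C(U_t^2/\sqrt n+U_t\tau_t)\le CU_t .\tag{5.13}$$

So $V_Q\le C\prod_{t\in I_Q}C_2U_t$ on $\Omega_n$, for some $C_2\ge1$.

Put $\omega_t=2C_2U_t\chi(U_t)$. The process

$$\prod_{t\le k,\ t\in I_Q}\omega_t\ \exp\Big(-\sum_{m<t\le k}\omega_t\,P(t\in I_Q\mid\mathcal F_{t-1})\Big)$$

is a supermartingale in $k$. By (5.7), uniformly in $n$ and $Q$,

$$E\Big[\mathbf 1_{\Omega_n}\prod_{t\in I_Q}C_2U_t\prod_{t\in I_Q}2\chi(U_t)\Big]\le C .$$

The second product tends to infinity with the first. So the variables $V_Q\mathbf 1_{\Omega_n}$ are uniformly integrable.

*5/ Passage to the limit.* Take any sequence of these cubes with $v_Q\to v$. By Lemma 5.4, $\#I_Q$ and $\max_{I_Q}U_t$ are tight, and $\max_{I_Q}n\tau_t\to0$. Choose $\eta$ with $CR\eta\le\delta/2$ in (5.10). Then w.h.p. $\epsilon_t\le\delta U_t$ on $I_Q$, and $\sum_{I_Q}|\widetilde a_t-a_t|\le\delta$ by (5.13). Hence $V_Q\le V^\delta(n^{-1/2}T_n,\Pi_Q)$ w.h.p.

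Lemma 5.4, upper semicontinuity and step 4 now give

$$\limsup_nE\big[V_Q\mathbf 1_{\Omega_n\cap\mathcal G_Q}\big]\le E\big[V^\delta(N,\Pi)\,\mathbf 1\{|\Lambda v-N|\le(1+2\delta)\eta\}\big].$$

In the variable $v$ each cube has volume $n^{-d/2}$. So the normalized sum in (5.12) is the integral of a uniformly bounded step function over a bounded set. The indicator above integrates in $v$ to $(1+2\delta)^d\operatorname{vol}B_\eta/\det\Lambda$. By the reverse Fatou lemma,

$$\limsup_nE\min(2,\mathcal N_n(F))\le5\delta+\Big(\frac{1+2\delta}{1-\delta}\Big)^d\,\frac{EV^\delta(N,\Pi)}{\det\Lambda}.$$

Let $\delta\to0$ and apply Lemma 5.5. ∎

### 5.5. Proofs of the main results

*Proof of Theorem 3.3.* By Lemma 5.1, $\mathcal N_n(1)\ge1$ w.h.p. By Lemma 5.6, $\limsup E\min(2,\mathcal N_n(1))\le1$. So w.h.p. exactly one type occurs, and then $\mathcal N_n(F)=F(n^{-1/2}T_n,\Xi_n)$. Applying Lemma 5.6 to $F$ and to $1-F$ gives

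$$EF(n^{-1/2}T_n,\Xi_n)\to EF(N,\Xi).$$

With Lemma 5.1, this is the stated convergence. By (5.8),

$$E\prod_{y\in\Xi}(1+\psi(y))=\det\Big(I+2g(0)\Lambda^{-1}\int\psi\,aa^\top d\nu\Big).\tag{5.14}$$

The Cauchy–Binet expansion of the right side identifies the correlation functions. ∎

*Proof of Theorem 3.2.* Take $\psi=s-1$ in (5.14). The generating function of $\#\Xi$ is $\prod_i(1-\pi_i+\pi_is)$, which is also the right side of (1.2). ∎

*Proof of Theorem 3.1.* W.h.p. there is a single type $(Q,\sigma)$. Let $S$ be its zero set and $A=(a_t)_{t\in S}$, and fix $\lambda_t=\sigma_t$ for $t\notin S$. Every critical point in $\mathcal B$, with its multipliers, is a zero of the map

$$(u,\lambda_S)\longmapsto\Big(\widehat P_n(\theta_Q+u/n,\lambda),\ \big(n\,\widehat e_t(\theta_Q+u/n)\big)_{t\in S}\Big)$$

on the convex set $[0,1]^d\times[-1,1]^S$.

By Theorem 3.3, $\#S$ and $\max_SU_t$ are tight. The indices in $S$ tend to infinity in probability, so $\max_S\tau_t\to0$. For $t\in S$ the residual $\widehat e_t$ vanishes somewhere in $Q$, so by (5.2) it is $O(U_t/n)$ on $Q$. With Lemma 5.2, the Jacobian matrix of the map is, uniformly,

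$$\begin{pmatrix}\Gamma_M&-A\\-A^\top&0\end{pmatrix}+o_P(1).$$

The leading matrix has tight entries and determinant $\pm W(\Xi_n)$. By (5.9), $W(\Xi)>0$ a.s., so the inverse of this matrix is $O_P(1)$. Integrating the Jacobian along segments shows that the map is w.h.p. injective. The critical point is therefore unique, and by Lemma 5.1 so is the maximizer. ∎

*Proof of Corollary 3.1.* Exactly $\operatorname{rank}\Gamma_F$ of the $\pi_i$ are nonzero, and exactly $d-\operatorname{rank}\Gamma_M$ of them equal 1. This gives part 1.

By Theorem 3.1, w.h.p. the only possible root in $\mathcal B$ is $\widehat\theta_n$. If $K_n=0$, then $\widehat L_n$ is smooth near $\widehat\theta_n$, which is a root. If $K_n\ge1$, the preceding proof shows that the vanishing residuals have nonzero gradients w.h.p., so $\widehat L_n$ is not differentiable at $\widehat\theta_n$. Part 2 is thus (1.2) at $s=0$. ∎

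*Proof of Proposition 3.1.* Write $\sigma_t^2=\omega+\sum_{j\ge1}\gamma_j\varepsilon_{t-j}^2$ for the ARCH($\infty$) expansion.

*Condition C1.* The function $f_\theta$ is linear in $x$. Its coefficients and their derivatives decay geometrically, uniformly on $\Theta$. The scale $M_\theta(x)$ is the $\ell^2$ norm of

$$\mathbf v_\theta(x)=\big(\sqrt\omega,\ (\sqrt{\gamma_j}\,\varepsilon_j(\theta,x))_{j\ge1}\big),$$

where $\varepsilon_j(\theta,x)$ is the ARMA residual at lag $j$. Each $\gamma_j$ is a polynomial of degree at most $j$, with nonnegative coefficients, in parameters bounded away from 0. So $|\partial_\theta^k\sqrt{\gamma_j}|\le Cj^k\sqrt{\gamma_j}$, which decays geometrically.

Take $\alpha_j=r^j$ with $r<1$ close to 1. Then the $\partial_\theta^k\mathbf v_\theta$, $k\le2$, are affine maps from $\mathbb X$ to $\ell^2$, with constant terms and Lipschitz constants bounded on $\Theta$. On the convex set where the first coordinate is at least $\min_\Theta\sqrt\omega$, the norm has bounded derivatives of orders 1 to 3. The chain rule gives C1.

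*Assumption (S).* Choose $\delta_0$ with $E\bar\zeta_0^2\sum_{i\ge1}c_i+\sum d_j<1$. With inputs $z$, and coefficients extended by zero,

$$\sigma_t^2=c_0+\sum_{i\ge1}(c_iz_{t-i}^2+d_i)\sigma_{t-i}^2 .$$

So $\sigma_t^2$ is a series in the $z_s^2$, with nonnegative coefficients, that is affine in each of them. It follows that $|\partial\sigma_t/\partial z_s|\le\bar B_{s,t}^{1/2}$, where $\bar B_{s,t}$ is the coefficient of $z_s^2$ evaluated at the inputs $\bar\zeta$. If $\bar\sigma$ is the stationary volatility driven by $\bar\zeta$, then

$$\bar B_{s,t}=c_{t-s}\bar\sigma_s^2+\sum_{1\le i<t-s}(c_i\bar\zeta_{t-i}^2+d_i)\bar B_{s,t-i},$$

so $E\bar B_{s,t}$ decays geometrically in $t-s$. The derivative of $\varepsilon_t$ in $z_s$ is bounded by $\bar\sigma_s$ for $t=s$, and by $\bar\zeta_t\bar B_{s,t}^{1/2}$ for $t>s$. Convolving these bounds with the absolute MA($\infty$) coefficients gives $L_{s,t}$.

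*Conditions C3 and C4.* A polynomial in $\zeta_t$ with $\mathcal F_{t-1}$-measurable coefficients vanishes a.s. only if its coefficients do. Apply this at the most recent lag at which two expansions differ. Equality of the $f$'s forces equality of the AR($\infty$) expansions, and equality of the $M$'s then forces that of the ARCH($\infty$) expansions. Coprimality gives C3.

Let a dot denote the derivative at $\theta_0$ in a direction $v$. By the same argument, $\dot f=0$ a.s. if and only if the ratio of the AR and MA polynomials has zero derivative. Since these are coprime, of exact degrees and with constant term 1, the ARMA part of $v$ must then vanish. So $\operatorname{rank}\Gamma_F=p+q$. The argument also shows that $\dot f$ cannot be a nonzero constant. If $p'=q'=0$, this proves C4, and $\operatorname{rank}\Gamma_M=1=d-p-q$.

If $p'\ge1$ and $\dot M=0$ a.s., then

$$\dot\omega+\sum_{j\ge1}\big(\dot\gamma_j\varepsilon_{t-j}^2+2\gamma_j\varepsilon_{t-j}\dot\varepsilon_{t-j}\big)=0 ,$$

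where $\dot\varepsilon_{t-1}=-\dot f(\mathbf X_{t-1})$ is $\mathcal F_{t-2}$-measurable. The coefficient of $\zeta_{t-1}$ is $2c_1\sigma_{t-1}\dot\varepsilon_{t-1}$, so the ARMA part of $v$ vanishes. Then all the $\dot\gamma_j$ and $\dot\omega$ vanish, and coprimality gives $v=0$. Thus $\Gamma_M$ is positive definite and C4 holds. Both statements now follow from Theorem 3.2 and the count of eigenvalues in the proof of Corollary 3.1. ∎

*Proof of Proposition 3.2.* Condition C1 is immediate, and (S) follows from Lemma 2.1. The variables $1,|X_{-1}|,\dots,|X_{1-d}|$ are linearly independent, because each $X_t$ has a conditional density given its past. This gives C3 and the positive definiteness of $\Gamma_M$. Finally $a_0=cb_0$, so $\Gamma_F=c^2\Gamma_M$, and all the $\pi_i$ equal $2g(0)c^2/(1+2g(0)c^2)$. ∎
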